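# A Cube-Root Buffer Law, up to Logarithms, for Static Cooperative Multi-Hop Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the buffer size needed by the relays of a cooperative multi-hop Cognitive Radio Network (CRN) in the inelastic model of Xue and Ekici. The model has one primary user (PU) pair, $N$ secondary relays, static unit-rate links, backlogged sources and an arbitrary conflict graph. For a rate gap $\epsilon$, their algorithm uses PU buffers of order $N/\epsilon$. We give a centralized algorithm that takes a stationary policy whose routes average at most $H$ hops and attains its rates within $\epsilon$. It drops no packets, and its buffers are deterministically bounded by
$$O\Big(\min\big\{(H/\epsilon)^{1/3}\log^{2/3}(H/\epsilon),\ \epsilon^{-1}\log^2(H/\epsilon)\big\}\Big),$$
whatever the number of nodes and their degrees. For every integer $H\ge4$ and $\epsilon\le1/8$, we also construct a network with routes of at most $H$ hops in which every algorithm needs buffers of size $\Omega(\min\{(H/\epsilon)^{1/3},1/\epsilon\})$. The worst-case buffer size is thus determined up to logarithmic factors.

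## 1. Introduction

In a cooperative CRN, secondary users (SUs) earn access to a licensed channel by forwarding the packets of its owner, the PU. These packets wait at the secondary nodes, so the memory that a scheduler requires is part of the price of cooperation. It also bounds the delay that the PU experiences.

Back-pressure scheduling [2] was adapted to finite buffers in [3] and [4], with buffer sizes linear in $1/\epsilon$ for a rate gap $\epsilon$. Xue and Ekici [1] brought this approach to cooperative multi-hop CRNs. Their main theorem guarantees a minimum PU utility and a nearly optimal SU utility with PU buffers of order $N/\epsilon$. Better dependence on $\epsilon$ is known in related models when the instance is fixed. Logarithmic average delay is obtained in [5]. In [6], the utility gap and the drop rate decay exponentially in the buffer size, under a growth condition on the dual function. The algorithms of [7] and [8] reach optimal utility with finite queues using divisible link rates. In these results the constants depend on the instance. To the best of our knowledge, no published buffer bound for arbitrary conflict graphs is both sublinear in $1/\epsilon$ and independent of the number of nodes.

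In this paper, we prove such a bound in the static, backlogged model of [1], and show that its exponent is optimal. The exponent has a short explanation. With buffers of size $q$, schedules having up to about $q^2$ links can be ordered with almost no waste. Larger schedules waste about a fraction $1/q$ of their capacity. When routes have $H$ hops, however, these occupy at most a fraction $H/q^2$ of the time. The loss is therefore about $H/q^3$.

Our contributions are as follows: (1) Given a stationary policy with mean route length at most $H$, a centralized frame algorithm reduces the buffer size from $O(N/\epsilon)$ to $O((H/\epsilon)^{1/3}\log^{2/3}(H/\epsilon))$. (2) With another parameter choice, it needs only $O(\epsilon^{-1}\log^2(H/\epsilon))$, which is better for very long routes. (3) It meets the utility benchmark of [1] without the additional error term that appears there. (4) A lower bound, valid for all algorithms, matches the smaller of the two bounds up to logarithmic factors when $H\ge4$ and $\epsilon\le1/8$.

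Section 2 describes the model. Section 3 presents and analyzes the algorithm, and credits the tools that it borrows. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Network Model

We first recall the inelastic model of [1], and then the benchmark against which algorithms are measured. Logarithms are natural, and $C,C_0,c$ denote positive absolute constants.

### 2.1 Network Elements and Constraints

The PU relay subnetwork has node set $\mathcal N=\{s_P,d_P\}\cup\mathcal S$, where $s_P$ is the source, $d_P$ is the destination and $\mathcal S$ is a set of $N$ secondary relays. Its directed links form the set $\mathcal L$. No link enters $s_P$ or leaves $d_P$. Each relay $l\in\mathcal S$ also owns a one-hop SU link.

A *schedule* is a pair $(\mu,s)\in\{0,1\}^{\mathcal L}\times\{0,1\}^{\mathcal S}$ whose active links are independent in a given conflict graph. Every node has one transceiver, so links sharing a node conflict. The conflict graph is otherwise arbitrary. Thus $\mu$ is a matching, and we call its number of links $|\mu|$ the *size* of the schedule. When a schedule is used as a vector or a set of links, we mean its PU part $\mu$.

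An active link carries at most one packet per slot. All sources are backlogged, and each may admit at least one packet at the end of any slot. The PU backlog at node $n$ is $U_n(t)$, and the SU backlog at $l$ is $Q_l(t)$. Queues start empty. The *rate* of a flow is the lower limit of its expected number of delivered packets per slot. We write $a_l$ for the rate of SU $l$.

### 2.2 Stationary Policies and the Utility Benchmark

For $y\in\mathbb R^{\mathcal L}$, define the net inflow $\partial y\in\mathbb R^{\mathcal N}$ by
$$(\partial y)(n)=\sum_{m:(m,n)\in\mathcal L}y(m,n)-\sum_{m:(n,m)\in\mathcal L}y(n,m).$$
A *stationary policy* is a probability distribution on schedules. It *supports* the rate vector $(\lambda,(r_l))$ if $x\triangleq\mathbb E\mu$ and $\mathbb Es$ satisfy
$$\partial x=\lambda(\mathbf e_{d_P}-\mathbf e_{s_P}),\qquad \mathbb Es_l=r_l\quad(l\in\mathcal S),$$
where $\mathbf e_n$ is the unit vector at $n$. The supported vectors form the capacity region $\Lambda_I$ (see [1, Lemma 1]). All their entries are at most one.

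For $H\ge1$, we call the policy an *$H$-hop policy* if $\mathbb E|\mu|\le H$. If its traffic follows routes of mean length at most $H$, then $\mathbb E|\mu|\le\lambda H\le H$. Every policy qualifies with $H=(N+2)/2$, because $\mu$ is a matching.

The PU and SU utilities $f$ and $g_l$ are concave and strictly increasing. The PU demands utility $a_P$, that is, rate $f^{-1}(a_P)$. As in [1], let $(r^*_{l,\epsilon})$ maximize $\sum_l g_l(r_l)$ subject to
$$\big(f^{-1}(a_P)+\epsilon,\ (r_l+\epsilon)_{l\in\mathcal S}\big)\in\Lambda_I,$$
where $\epsilon$ is small enough for this problem to be feasible. Theorem 1 of [1] meets the PU demand and achieves
$$\sum_lg_l(a_l)\ge\sum_lg_l(r^*_{l,\epsilon})-\frac{B_1}{V_1}
\quad\text{with buffers}\quad
q_M>\frac{\mu_M^2+N+1}{\epsilon}+\mu_M. \tag{1}$$
Here $\mu_M$ is the PU admission limit, $V_1$ is a control parameter, and $B_1$ is a constant independent of $V_1$.

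## 3. Frame Algorithm for the CRN

Subsection 3.1 divides the schedules of a policy into two classes and introduces virtual queues for each class. Subsection 3.2 states the algorithm and its performance. The proofs follow in Subsections 3.3–3.5.

### 3.1 Virtual Queues and Approaches

Fix $0<\epsilon\le1/2$, an $H$-hop policy supporting $(\lambda,(r_l))$, and an integer threshold $k\ge0$. Call a schedule *light* if $|\mu|\le k$ and *heavy* otherwise. Define
$$K\triangleq\lceil 8H/\epsilon\rceil,\qquad \Gamma\triangleq\log(1+K),\qquad \pi\triangleq\Pr(|\mu|>k),\qquad \delta\triangleq\frac{\epsilon}{16\pi+2\epsilon}\le\frac12 .$$

Split each heavy schedule into $\lceil|\mu|/K\rceil$ *pieces* of size at most $K$, and put its SU links in the first piece. Give each light schedule a weight equal to its probability. Give each piece a weight equal to the probability of its parent divided by $1-\delta$.

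Before this division, the pieces have total weight $\pi'$, where $\pi\le\pi'\le\pi+H/K\le\pi+\epsilon/8$. Hence $2\delta\pi'\le\epsilon/8$, and the total weight $W$ satisfies
$$1\le W=1-\pi+\frac{\pi'}{1-\delta}\le1+\frac\epsilon4. \tag{2}$$

The *light law* selects each light schedule with probability equal to its weight divided by $W$, and otherwise returns a *blank*. The *heavy law* does the same for pieces. A blank has no links and will occupy no slot.

The two probabilities of a non-blank outcome sum to one. The two probabilities of activating SU link $l$ sum to at least $r_l/W$. The mean PU vectors $x'$ and $x''$ of the light and heavy laws satisfy
$$x'+(1-\delta)x''=x/W. \tag{3}$$

For each law, signed virtual queues record the accumulated deviation from the mean flow. Their bounds will be
$$q_X\triangleq\begin{cases}156\,(C_0\sqrt k+8\Gamma^3),&k\ge1,\\0,&k=0,\end{cases}
\qquad q_Y\triangleq\frac{1024\,\Gamma^2}{\delta},$$
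with $C_0$ taken from Lemma 3 below. The next two lemmas hold for every horizon $T$. Their errors are summed over all nodes, which is why the final bound does not depend on $N$.

**Lemma 1.** *There are random $\alpha_1,\dots,\alpha_T$, each having the light law, and random $X_0,\dots,X_T\in[-q_X,q_X]^{\mathcal N}$ such that, for every $t$,*
$$\mathbb E\,\|X_t-X_{t-1}-\partial(\alpha_t-x')\|_1\le2/K.$$

**Lemma 2.** *Let $\beta_1,\dots,\beta_T$ be independent draws from the heavy law. There are random real vectors $0\le y_t\le\beta_t$ and random $Y_0,\dots,Y_T\in[-q_Y,q_Y]^{\mathcal N}$ such that, for every $t$,*
$$\mathbb E\,\|Y_t-Y_{t-1}-\partial(y_t-(1-\delta)x'')\|_1\le1/K.$$

### 3.2 Frame Algorithm

Set
$$q_M\triangleq2\lceil q_X+q_Y\rceil+2,\qquad T\triangleq(2N+1)Kq_M.$$
After one initial slot for admissions, the algorithm runs independent, identically distributed frames, each planned in advance. It has four parts.

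**1) Schedule Selector**: Generate $\alpha_1,\dots,\alpha_T$ by the construction in the proof of Lemma 1. Draw $\beta_1,\dots,\beta_T$ independently from the heavy law. Put $\alpha_t$ in position $2t-1$ of the frame and $\beta_t$ in position $2t$.

**2) Flow Planner**: Form a time-expanded network [9] with terminals $s_P,d_P$ and vertices $(n,i)$ for $n\in\mathcal S$ and $1\le i\le2T$. Read $(s_P,i)$ as $s_P$ and $(d_P,i)$ as $d_P$. Each PU link $(m,n)$ in position $i$ gives a *link arc* $(m,i)\to(n,i)$ of capacity one. Each relay $n$ and each $i<2T$ give a *storage arc* $(n,i)\to(n,i+1)$ of capacity $q_M$. Compute an integral maximum flow from $s_P$ to $d_P$.

**3) Link Scheduler**: Spend one slot on each non-blank position, in order. Activate its SU links, and those of its PU links whose arcs carry flow.

**4) Congestion Controller**: Each PU or SU source admits one packet at the end of the slot preceding each of its transmissions, and admits nothing else.

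The queue bounds hold on every sample path.

**Proposition 1.** *No packet is dropped, and $U_n(t)\le q_M$ and $Q_l(t)\le1$ for all $n,l,t$. The number of PU packets delivered in a frame equals the value of its maximum flow.*

*Proof.* Each vertex $(n,i)$ meets at most one link arc. Hence any flow that it sends on a link arc arrived on a storage arc. By induction on $i$, every planned transmission has a packet available, and the backlog of relay $n$ after position $i$ equals the flow on its outgoing storage arc. There is no such arc for $i=2T$, so the relays end the frame empty. At a source, every admitted packet leaves in the next slot. ∎

The main result is the following.

**Theorem 1.** *Let $0<\epsilon\le1/2$, let an $H$-hop policy support $(\lambda,(r_l))$, and let $K=\lceil8H/\epsilon\rceil$. For every threshold $k$, the frame algorithm achieves PU rate at least $\lambda-\epsilon$ and SU rates $a_l\ge(1-\epsilon)r_l$. The threshold can be chosen so that*
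$$q_M\le C\min\Big\{K^{1/3}\log^{2/3}K,\ \ \frac{\log^2K}{\epsilon},\ \ \sqrt N+\log^3K\Big\}. \tag{4}$$
*In particular, if the policy supports $(f^{-1}(a_P)+\epsilon,(r^*_{l,\epsilon}+\epsilon))$, then the PU demand is met and*
$$\sum_{l}g_l(a_l)\ge\sum_lg_l(r^*_{l,\epsilon}). \tag{5}$$

*Remark 1 (Buffers and Utility)*: The first two terms of (4) involve neither $N$ nor any degree. No assumption on routes is needed to improve (1), since $H=(N+2)/2$ is always allowed. The term $B_1/V_1$ is absent from (5). The bound $Q_l(t)\le1$ comes simply from admitting backlogged traffic on demand.

*Remark 2 (Delay)*: For fixed $f^{-1}(a_P)>0$, Little's Theorem bounds the mean PU delay by $O(Nq_M)$. This is $O(N(H/\epsilon)^{1/3}\log^{2/3}(H/\epsilon))$, compared with $O(N^2/\epsilon)$ in [1].

*Remark 3 (Complexity and Information)*: Given the policy, and with the thresholds used for (4), a frame requires polynomially many sampling steps in $N$ and $K$, and one maximum flow computation. Finding the policy is a concave program over the convex hull of the schedules. Linear optimization over that hull is the maximum weight problem that [1] solves in every slot. The algorithm of [1] needs no precomputed policy and extends to random arrivals. We do not claim either feature here.

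### 3.3 Proof of Theorem 1

We use Lemmas 1 and 2 to build an assignment that respects all capacities and nearly conserves flow. Put $Z_t=X_t+Y_t$ and
$$D_t=Z_t-Z_{t-1}-\partial(\alpha_t+y_t-x/W).$$
The lemmas and (3) give $\|Z_t\|_\infty\le q_M/2-1$ and $\mathbb E\|D_t\|_1\le3/K$.

Assign $\alpha_t$ to the link arcs in position $2t-1$, and $y_t$ to those in position $2t$. For each relay $n$, define
$$h_{2t}(n)=q_M/2+Z_t(n),\qquad h_{2t-1}(n)=h_{2t-2}(n)+(\partial\alpha_t)(n).$$
These numbers lie in $[0,q_M]$. Assign $h_i(n)$ to the storage arc leaving $(n,i)$.

Suppose that an amount $h_0(n)$ entered $(n,1)$ and an amount $h_{2T}(n)$ left $(n,2T)$. Flow would then be conserved in odd positions. Since $(\partial x)(n)=0$, outflow minus inflow at $(n,2t)$ would equal $D_t(n)$. Without these boundary amounts, the absolute imbalances at the nonterminal vertices therefore sum to at most
$$2Nq_M+\sum_{t=1}^T\sum_{n\in\mathcal S}|D_t(n)|. \tag{6}$$
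The amount entering $d_P$ is
$$\frac{T\lambda}W+Z_T(d_P)-Z_0(d_P)-\sum_{t=1}^TD_t(d_P). \tag{7}$$

The capacity of any cut is at least the net amount crossing it, which is at least (7) minus (6). By the max-flow min-cut theorem, the maximum flow value $F$ satisfies
$$F\ge\frac{T\lambda}W-(2N+1)q_M-\sum_{t=1}^T\|D_t\|_1 .$$
The capacities are integers, so an integral flow attains $F$.

A frame has expected length $T$. By the renewal-reward theorem and (2), the PU rate is
$$\frac{\mathbb EF}T\ge\frac\lambda W-\frac4K\ge\lambda-\frac\epsilon4-\frac\epsilon2\ge\lambda-\epsilon .$$
In the same way, $a_l\ge r_l/W\ge(1-\epsilon)r_l\ge r_l-\epsilon$. Monotonicity of the utilities gives the PU guarantee and (5).

It remains to choose $k$. Since $1/\delta=2+16\pi/\epsilon$,
$$q_M=O\big(q_X+(1+\pi/\epsilon)\log^2K\big).$$
For $k\ge1$, Markov's inequality gives $\pi\le H/k$, and hence
$$q_M=O\Big(\sqrt k+\log^3K+\frac{K\log^2K}k\Big).$$
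The choice $k=\lceil(K\log^2K)^{2/3}\rceil$ yields the first term of (4). The choice $k=0$ gives $q_X=0$ and yields the second. The choice $k=N+1$ gives $\pi=0$ and yields the third. ∎

### 3.4 Proof of Lemma 1

We begin with a signing lemma. Its proof is the compactly supported Metropolis walk of Altschuler and Tikhomirov [10], which builds on [11]–[13]. We need an error bound per step for arbitrarily long sequences, so we give the argument in that form, with a simpler density.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $R\ge C_0\sqrt k$. Fix a finite sequence $u_1,u_2,\ldots\in[-1,1]^{\mathcal N}$ of vectors with at most $4k$ nonzero entries each. There are random signs $\chi_i$, each uniform on $\{\pm1\}$, and random $S_0,S_1,\ldots\in[-3R,3R]^{\mathcal N}$ such that, for every $i$,*
$$\mathbb E\|S_i-S_{i-1}-\chi_iu_i\|_1\le e^{-R^{1/3}/2}.$$

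*Proof.* We use the following coupling of Aden-Ali [11, Lemma 6]. Suppose that $0\le p_j^+,p_j^-\le1/3$ and $p_j^++p_j^-\ge1/3$ for $j=1,2,3$. Then there are jointly distributed $\tau_j\in\{-1,0,1\}$ with $\Pr(\tau_j=\pm1)=p_j^\pm$ and $\tau_1+\tau_2+\tau_3\in\{\pm1\}$.

Let $\psi(z)=R/(R-z)+R/(R+z)$. Let $\rho$ be the probability density proportional to $\exp(-\sum_n\psi(w(n)))$ on $(-R,R)^{\mathcal N}$, and zero elsewhere. For a vector $u$, move from $w$ to $w\pm u$ with probabilities
$$p^\pm(w)=\tfrac13\min\{1,\rho(w\pm u)/\rho(w)\},$$
and otherwise stay. This step preserves $\rho$, because $\rho(w)p^+(w)=\rho(w+u)p^-(w+u)$.

Call $w$ *good* if $p^+(w)+p^-(w)\ge1/3$. By the arithmetic-geometric mean inequality, a sufficient condition is
$$\rho(w+u)\rho(w-u)\ge\rho(w)^2/4. \tag{8}$$

Let $w$ have density $\rho$, let $u$ be one of the $u_i$, and put $d_n=R-|w(n)|$. The density of $d_n$ at $d\in(0,R)$ is at most $(C/R)e^{-R/d}$. Consequently
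$$\Pr(d_n<R^{2/3})=O(e^{-R^{1/3}}),\qquad \mathbb E\,d_n^{-3}=O(R^{-3}).$$
We have $\psi''(z)\le4R/(R-|z|)^3$. So if $d_n\ge R^{2/3}\ge2$, the second difference of $\psi$ at $w(n)$ with step $u(n)$ is at most
$$G_n\triangleq32R\,d_n^{-3}\,\mathbf 1_{\{d_n\ge R^{2/3}\}}\in[0,32/R].$$

Let $G$ be the sum of the independent variables $G_n$ over the support of $u$. Then $\mathbb EG=O(k/R^2)$, which is at most $1/4$ for large $C_0$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb Ee^{RG/32}\le e^{R/64}$, so $\Pr(G>1)\le e^{-R/64}$. If $G\le1$ and $d_n\ge R^{2/3}$ on the support of $u$, then (8) holds. Therefore
$$\Pr(w\text{ is not good})=O(ke^{-R^{1/3}})+e^{-R/64}. \tag{9}$$

Run three walks started from $\rho$, using $u_i$ in step $i$, and let $S_i$ be the sum of their positions. When all three positions are good, couple the moves as above and set $\chi_i=\tau_1+\tau_2+\tau_3$. Otherwise move independently and set $\chi_i=1$.

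In both cases each walk follows its own transition rule, so it keeps the law $\rho$. The error $\|S_i-S_{i-1}-\chi_iu_i\|_1$ is zero in the first case and at most $16k$ in the second. Its mean is thus at most $48k$ times (9). Since $k\le R^2$ and $R\ge C_0$, this is at most $e^{-R^{1/3}/2}$ for large $C_0$. Finally, multiply all $\chi_i$ and $S_i$ by one independent fair sign. ∎

We now prove Lemma 1 by repeated halving, a standard device in discrepancy theory [14]. If $k=0$, independent draws and $X_t=0$ suffice. Otherwise put $R=C_0\sqrt k+8\Gamma^3$, and take the least $J$ with $2^J\ge(N+2)^2K^2$.

List $J$ consists of $2^JT$ independent draws from the light law. For $j=J,\dots,1$, obtain list $j-1$ from list $j$ as follows. Group the entries into consecutive pairs $(\sigma_i,\sigma_i')$, and put $u_i=\frac12\partial(\sigma_i-\sigma_i')$. These vectors have entries in $[-1,1]$, at most $4k$ of them nonzero. Conditionally on the lists built so far, apply Lemma 3 with radius $j^3R$ to get signs $\chi_i$ and vectors $S_i^j$. Keep $\sigma_i$ if $\chi_i=1$, and keep $\sigma_i'$ otherwise.

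Each sign is conditionally uniform, so every surviving entry has the light law. Let $\alpha_1,\dots,\alpha_T$ be list $0$.

Let $v_t^j$ be the average of $\partial\sigma$ over the $t$-th block of $2^j$ entries of list $j$. Then $v_t^0=\partial\alpha_t$ and, with the signs and vectors of level $j$,
$$v_t^{j-1}-v_t^j=2^{1-j}\sum_{i=2^{j-1}(t-1)+1}^{2^{j-1}t}\chi_iu_i .$$
Define $X_t=\sum_{j=1}^J2^{1-j}S^j_{2^{j-1}t}$. Since $\sum_{j\ge1}j^32^{-j}=26$, we have $\|X_t\|_\infty\le156R=q_X$. Lemma 3 gives
$$\mathbb E\|X_t-X_{t-1}-(v_t^0-v_t^J)\|_1\le\sum_{j\ge1}e^{-jR^{1/3}/2}\le\sum_{j\ge1}(1+K)^{-j}=\frac1K .$$
Each coordinate of $v_t^J$ averages $2^J$ independent variables in $[-1,1]$. Hence $\mathbb E\|v_t^J-\partial x'\|_1\le(N+2)2^{-J/2}\le1/K$. Adding the two errors proves Lemma 1. ∎

### 3.5 Proof of Lemma 2

We use the spare fraction $\delta$ of each active link to diffuse the virtual backlog. The backward products below are a standard tool in load balancing [15], [16]. The combination of entropy dissipation with Cauchy–Schwarz follows an idea used for localization of electrical flows [17]. We shift the entropy by $1/K$ so that its range does not depend on $N$.

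Put $\eta=\delta/(2q_Y)$ and $\hat Y_0=0$, and define
$$\hat y_t(m,n)=\beta_t(m,n)\big[1-\delta+\eta(\hat Y_{t-1}(m)-\hat Y_{t-1}(n))\big],$$
$$\hat Y_t=\hat Y_{t-1}+\partial(\hat y_t-(1-\delta)x'').$$
Equivalently,
$$\hat Y_t=M_t\hat Y_{t-1}+(1-\delta)\partial(\beta_t-x'').$$
Here $M_t$ replaces the values $z,z'$ at the ends of each link of $\beta_t$ by $(1-\eta)z+\eta z'$ and $\eta z+(1-\eta)z'$. Since $\beta_t$ is a matching, $M_t$ is symmetric and doubly stochastic.

*Step 1: An entropy bound.* Fix a time $t$ and a node $n_0$. Define probability vectors backward by $p_t=\mathbf e_{n_0}$ and $p_{i-1}=M_ip_i$. Unrolling the recursion gives
$$\hat Y_t(n_0)=(1-\delta)\sum_{i=1}^t(\xi_i-\bar\xi_i),\qquad \xi_i=\langle p_i,\partial\beta_i\rangle,\quad\bar\xi_i=\langle p_i,\partial x''\rangle. \tag{10}$$

Let $\varphi(z)=(z+1/K)\log(1+Kz)$ and $\Phi(p)=\sum_n\varphi(p(n))$. We have $\varphi(0)=0$ and $\varphi''(z)=1/(z+1/K)$. By convexity, $0\le\Phi(p)\le\varphi(1)\le2\Gamma$ for every probability vector $p$.

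For $(m,n)\in\beta_i$, put $w_{mn}=p_i(m)+p_i(n)+1/K$. These numbers sum to at most $2$, because $\beta_i$ is a matching with at most $K$ links. Between $p_i(m)$ and $p_i(n)$, we have $\varphi''\ge1/w_{mn}$. Strong convexity and Cauchy–Schwarz therefore give
$$\Phi(p_i)-\Phi(p_{i-1})\ge\eta(1-\eta)\sum_{(m,n)\in\beta_i}\frac{(p_i(n)-p_i(m))^2}{w_{mn}}\ge\frac\eta4\,\xi_i^2 .$$
Summing over $i$, we obtain on every sample path
$$\sum_{i=1}^t\xi_i^2\le\frac{8\Gamma}\eta=\frac{q_Y^2}{64\Gamma}. \tag{11}$$

*Step 2: A tail bound.* Reveal $\beta_t,\beta_{t-1},\dots,\beta_1$ in this order. Before $\beta_i$ is revealed, $p_i$ is known and $\xi_i$ has conditional mean $\bar\xi_i$. Also $|\xi_i|\le1$.

Let $|\vartheta|\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the conditional mean of $e^{\vartheta\xi_i-\vartheta^2\xi_i^2}$ is at most $e^{\vartheta\bar\xi_i}$. It follows that
$$\mathbb E\exp\Big(\vartheta\sum_i(\xi_i-\bar\xi_i)-\vartheta^2\sum_i\xi_i^2\Big)\le1 .$$
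Put $\theta=16\Gamma/q_Y\le1/2$ and take $\vartheta=\pm(1-\delta)\theta$. By (10) and (11), $\mathbb Ee^{\pm\theta\hat Y_t(n_0)}\le e^{4\Gamma}$. As $\theta q_Y/2=8\Gamma$, we conclude that
$$\mathbb E\,e^{\theta(|\hat Y_t(n_0)|-q_Y/2)}\le2(1+K)^{-4}\qquad\text{for all }t,n_0. \tag{12}$$

*Step 3: Truncation.* Obtain $y_t$ by truncating each entry of $\hat y_t$ to $[0,1]$, so that $0\le y_t\le\beta_t$. Obtain $Y_t$ by truncating each entry of $\hat Y_t$ to $[-q_Y,q_Y]$. With $E_t=\hat Y_t-Y_t$, the error vector in the lemma equals
$$\partial(\hat y_t-y_t)-(E_t-E_{t-1}). \tag{13}$$

For a link $e=(m,n)$, let $b_e=\max\{|\hat Y_{t-1}(m)|,|\hat Y_{t-1}(n)|\}$. Call $e$ *bad* if $b_e>q_Y/2$. If $e$ is not bad, then $\hat y_t(e)=y_t(e)$. For every link,
$$|\hat y_t(e)-y_t(e)|\le2\eta b_e\beta_t(e),\qquad|\hat y_t(e)|\le(1+2\eta b_e)\beta_t(e).$$

We claim that at each node $n$,
$$|E_t(n)-E_{t-1}(n)|\le\sum_{e\ni n,\ e\text{ bad}}\big[(2+2\eta b_e)\beta_t(e)+x''(e)\big]. \tag{14}$$
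The left side is at most $|\hat Y_t(n)-\hat Y_{t-1}(n)|$, and $\sum_{e\ni n}x''(e)\le1$. There are three cases.

- If $|\hat Y_{t-1}(n)|>q_Y/2$, all links at $n$ are bad, and (14) follows from the recursion.
- If a bad link $e$ of $\beta_t$ meets $n$, then $\hat Y(n)$ changes by at most $2+2\eta b_e$, which gives (14).
- Otherwise $|\hat Y_{t-1}(n)|\le q_Y/2$ and $\hat Y(n)$ changes by at most $2\le q_Y/2$. Then $E_{t-1}(n)=E_t(n)=0$.

Each link has two ends, and $\beta_t$ is independent of $\hat Y_{t-1}$. The expected $\ell_1$ norm of (13) is therefore at most
$$\sum_ex''(e)\,\mathbb E\big[(6+8\eta b_e)\mathbf 1_{\{b_e>q_Y/2\}}\big].$$
Since $\eta\le1/(4q_Y)$ and $\theta q_Y\ge2$, every $b>q_Y/2$ satisfies
$$6+8\eta b\le14b/q_Y\le7e^{\theta(b-q_Y/2)}.$$
Apply (12) at both ends of each link, and use $\sum_ex''(e)\le K$. The expected error is at most $28K(1+K)^{-4}$, which is at most $1/K$ because $K\ge8$. ∎

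## 4. Buffer Lower Bound for the CRN

In this section, we show that the powers of $H$ and $\epsilon$ in Theorem 1 cannot be improved. Subsection 4.1 builds a layered network whose schedules cannot cancel one another over short periods. Subsection 4.2 converts this property into a loss of utility.

### 4.1 Layered Network

Fix an integer $q\ge1$ and an even integer $L\ge2$. Put
$$M=(1024q)^2,\qquad P=\max\{200M,L\}.$$
We need the following sign vectors. Their existence is a discrete variant of the random embeddings of Kashin [18].

**Lemma 4.** *There are vectors $\omega_j,\zeta_j\in\{\pm1\}^M$ for $j\in\mathbb Z_P$, each with coordinate sum zero, such that*
$$\sum_{j\in\mathbb Z_P}|\langle\omega_j,u\rangle-\langle\zeta_j,v\rangle|\ge\frac{P\sqrt M}{256}=4qP \tag{15}$$
*for all nonnegative integer vectors $u,v$ with $\|u\|_1+\|v\|_1=M/2$.*

The relays are the triples $(\ell,j,\pm1)$ with $0\le\ell\le L$ and $j\in\mathbb Z_P$. Thus each *layer* $\ell$ consists of $P$ pairs of relays, and $N=2P(L+1)$. *Terminal links* lead from $s_P$ to every relay of layer $0$, and from every relay of layer $L$ to $d_P$.

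For each *stage* $\ell\in\{1,\dots,L\}$ and each $i\in\{1,\dots,M\}$, the matching $(\ell,i)$ consists of the $P$ links
$$(\ell-1,\ j,\ \zeta_j(i))\longrightarrow(\ell,\ j+i,\ \omega_{j+i}(i)),\qquad j\in\mathbb Z_P .$$
Different matchings share no link, since $M\le P$. Two PU links conflict unless they belong to the same matching. SU links conflict with every PU link, but not with each other.

Every route has $L+2$ hops, so every policy supporting a rate vector is an $(L+2)$-hop policy. We take $f(z)=z$, $a_P=1/8$ and $g_l(z)=z/N$. Put $\kappa=2+L/P\le3$.

**Proposition 2.** *For $0<\epsilon\le1/8$, the problem defining $(r^*_{l,\epsilon})$ is feasible in this network, and*
$$\sum_lg_l(r^*_{l,\epsilon})\ge1-\kappa/8-4\epsilon .$$

*Proof.* Use each terminal link with probability $\lambda/(2P)$ and each matching with probability $\lambda/(MP)$. The sign vectors have sum zero, so a relay meets exactly $M/2$ matchings of each adjacent stage. Every relay thus receives and sends at rate $\lambda/(2P)$. These schedules have total probability $\kappa\lambda$. Give the remaining probability to the schedule containing all SU links.

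With $\lambda=1/8+\epsilon$, this shows that $r_l=1-\kappa\lambda-\epsilon$ is feasible. This value is at least $1-\kappa/8-4\epsilon>0$. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every integer $H\ge4$ and every $0<\epsilon\le1/8$, there is a CRN with linear utilities and routes of at most $H$ hops in which every algorithm that meets the PU demand with relay buffers*
$$q_M\le c\min\{(H/\epsilon)^{1/3},\ 1/\epsilon\} \tag{16}$$
*satisfies*
$$\sum_lg_l(a_l)\le\sum_lg_l(r^*_{l,\epsilon})-\epsilon .$$
*The algorithm may be centralized and randomized, may plan ahead, and may drop packets.*

*Remark 4 (Tightness)*: For $H\le\epsilon^{-2}$, the minimum in (16) is the cube root, and Theorems 1 and 2 differ by a factor $O(\log^{2/3}K)$. For larger $H$, they differ by a factor $O(\log^2K)$.

*Remark 5 (Dependence on $N$)*: For $H=4$, the network used in the proof has $N=O(\epsilon^{-2/3})$ relays. On this family, the third term of (4) matches (16) up to a constant factor.

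### 4.2 Proof of Theorem 2

We first prove the lemma on sign vectors.

*Proof of Lemma 4.* Choose all the vectors independently and uniformly among the sign vectors with sum zero. Fix $u,v$ as in the lemma. Let $u^\circ,v^\circ$ be obtained by subtracting their coordinate means, and put $\nu=\|u^\circ\|_2^2+\|v^\circ\|_2^2$. Integrality and $\|u\|_1\le M/2$ give
$$\|u^\circ\|_2^2=\|u\|_2^2-\|u\|_1^2/M\ge\|u\|_1/2 .$$
The same holds for $v$, so $\nu\ge M/4$.

Let $V_j=\langle\omega_j,u\rangle-\langle\zeta_j,v\rangle$. Distinct coordinates of one sign vector have covariance $-1/(M-1)$. Hence $\mathbb EV_j^2=\nu M/(M-1)\ge\nu$.

A uniform zero-sum sign vector can be generated by pairing the coordinates at random and giving each pair opposite random signs. Given the pairings, $V_j$ is a sum of independent signs whose squared coefficients total at most $2\nu$. Thus $\mathbb EV_j^4\le12\nu^2$. The Paley–Zygmund inequality gives
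$$\Pr(|V_j|\ge\sqrt M/4)\ge\Pr\big(V_j^2\ge\tfrac14\mathbb EV_j^2\big)\ge\frac9{16}\cdot\frac1{12}=\frac3{64}.$$

By the Chernoff bound, at least $P/64$ indices satisfy $|V_j|\ge\sqrt M/4$, except with probability at most $e^{-P/96}<e^{-2M}$. In that event (15) holds for $u,v$. There are at most $2^{5M/2}<e^{2M}$ choices of $(u,v)$, so a union bound completes the proof. ∎

Now let $q$ be the integer part of the right side of (16). Let $L$ be the largest even integer not exceeding $H-2$, so that $L\ge H/3$. If $q=0$, no relay can hold a packet and the PU demand cannot be met, so the network built for $q=1$ proves the claim. Assume that $q\ge1$, and use the network of Subsection 4.1.

Fix a sample path and a horizon of $t$ slots, and let $F$ be the number of PU packets delivered by then. Erase all other PU packets from the history. The remaining relay backlogs lie in $[0,q]$ and change only through transmissions.

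Fix an odd layer $\ell$. Consider the $t_\ell$ slots in which a link of stage $\ell$ or $\ell+1$ is scheduled. Each uses a subset of a single matching, and no other slot changes the backlogs in layer $\ell$. Divide these slots, in order, into windows of $M/2$ slots and one shorter remainder.

In a given window, let $u(i)$ and $v(i)$ count the slots using matchings $(\ell,i)$ and $(\ell+1,i)$, respectively. If every link of these matchings carried a packet each time, the difference
$$U_{(\ell,j,+1)}-U_{(\ell,j,-1)}$$
would change by $\langle\omega_j,u\rangle-\langle\zeta_j,v\rangle$. Its actual change has absolute value at most $2q$. Each unused transmission opportunity alters the change by one, for one index $j$.

By (15), at least $4qP-2qP=2qP$ of the $PM/2$ opportunities in the window are unused. This is a fraction
$$\gamma\triangleq4q/M=2^{-18}/q .$$
Every delivered packet crosses both stages. Hence $2F\le(1-\gamma)Pt_\ell+PM/2$, which implies
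$$t_\ell\ge2(1+\gamma)F/P-M .$$

Sum this over the $L/2$ odd layers, whose slots are disjoint, and add the $2F$ slots needed for terminal links. PU links then occupy at least $(\kappa+\gamma L/P)F-LM/2$ slots, and no SU link is active in any of them. Take expectations, divide by $t$, and let $t\to\infty$. If the PU rate is at least $1/8$, we obtain
$$\sum_lg_l(a_l)\le1-\frac\kappa8-\frac{\gamma L}{8P}. \tag{17}$$

Finally, the choices of $M$, $P$ and $q$ give
$$\frac{\gamma L}P\ge2^{-46}\min\Big\{\frac L{q^3},\frac1q\Big\}\ge2^{-46}\,\epsilon\min\Big\{\frac1{3c^3},\frac1c\Big\}\ge40\epsilon$$
for a sufficiently small absolute constant $c$. The right side of (17) is then at most $1-\kappa/8-5\epsilon$. Proposition 2 completes the proof. ∎

## 5. Conclusions and Future Works

For the inelastic cooperative CRN with static links and backlogged sources, the worst-case buffer size at rate gap $\epsilon\le1/8$ and route length $H\ge4$ is $\min\{(H/\epsilon)^{1/3},1/\epsilon\}$, up to factors polylogarithmic in $H/\epsilon$. The upper bound holds for every conflict graph and does not otherwise depend on the number of nodes. The exact logarithmic factors remain open. It is also open whether a distributed algorithm without a precomputed policy can attain the cube-root bound.
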